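# A Short Proof of Schreiber's Limit Theorem for Support Estimation, in Corrected Form

Claude

*Autonomous unpublished manuscript*

**Abstract:** *A uniform sample is drawn from an unknown member $A_0$ of a regular class of star-shaped sets, and $\hat A_n$ is a member of least volume containing the sample. Schreiber's theorem describes the limit of $n(\lambda(A_0)-\lambda(\hat A_n))$, and the limit points of the rescaled radius-vector functions, by a Poisson extremal problem. We give a short proof by an explicit coupling, under which all sample sizes share the constraints and the linear objective of the limit problem. The proof needs a condition on the tangent class, which follows from an approximation property used tacitly in the original argument. We show that this condition is necessary and does not follow from the printed hypotheses. The theorem is thus proved for every class for which it is true, with its almost sure part referring, as it must, to a separate version of each finite sample.*

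**Keywords:** *support estimation, star-shaped sets, order statistics, Poisson process, coupling*

## 1 Introduction and main results

Consider independent points $Z_1,Z_2,\dots$ with the uniform law on a compact set $A_0\subset\mathbb R^k$, which is known to lie in a given class $\mathcal A$. A maximum likelihood estimator of $A_0$ is any set $\hat A_n\in\mathcal A$ of least Lebesgue measure $\lambda$ among those containing $Z_1,\dots,Z_n$. For the class of all convex bodies this is the convex hull, whose study goes back to Rényi and Sulanke [10]. Classes with smooth boundaries were treated by Mammen and Tsybakov [9]. Schreiber [11] introduced conditions under which the error has order $1/n$ in every dimension, and expressed the limit through a Poisson process.

Poisson limits of a similar kind were found by Knight [7] for linear programming estimators in regression, and by Kabluchko, Marynych and Molchanov [5] for the affine images of a convex body that cover a sample. Henze and Klatt [4] and Henze [3] obtained them for smallest enclosing balls. These works concern particular finite-dimensional families, and we know of no proof of the general theorem other than that in [11]. Like [11], they first prove convergence of point processes and then carry it over to the object of interest. The proof below needs neither step.

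We keep the setting of [11]. Let $\mathcal S$ be the unit sphere and $\|\cdot\|$ the supremum norm on $C(\mathcal S)$. Functions always converge in this norm. We assume that $A_0\in\mathcal A$ and that

**(R0)** the members of $\mathcal A$ are compact, star-shaped about $0$, and have $0$ as an interior point;

**(R1)** Hausdorff limits of members of $\mathcal A$ belong to $\mathcal A$;

**(R2)** if $A\in\mathcal A$ and $\alpha>1$, then $\alpha A\in\mathcal A$.

For $A\in\mathcal A$ and $x\in\mathcal S$ write
$$R_A(x)=\max\{r: rx\in A\},\qquad F_A=1-R_A/R_{A_0},\qquad \mathcal F_n=\{nF_A: A\in\mathcal A\}.$$
The last hypothesis of [11] is

**(REG)** for some constant $L_0$, all $f\in\mathcal F_1$ satisfy $|f(x)-f(y)|\le L_0\|f\|\,|x-y|$ for $x,y\in\mathcal S$.

For an infinite set $N\subset\mathbb N$, let $\mathcal F_\infty(N)$ consist of the limits of sequences $f_j\in\mathcal F_{n_j}$ with $n_1<n_2<\dots$ in $N$. This class is closed, by a diagonal argument. The tangent class of [11] is $\mathcal F_\infty=\mathcal F_\infty(\mathbb N)$.

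Let $\tau$ be the law of $Z_1/|Z_1|$, which has full support by (R0), and put $I(f)=\int f\,d\tau$. Let $\Pi$ be a Poisson process on $\mathcal S\times[0,\infty)$ with intensity $k\,\tau(dx)\,dy$. With $\operatorname{hypo}(f)=\{(x,y):y<f(x)\}$, define
$$\mathcal K=\{f\in C(\mathcal S):\Pi(\operatorname{hypo}(f))=0\},\qquad \mathcal T=\sup\{I(f):f\in\mathcal F_\infty\cap\mathcal K\},$$
$$D_n=\frac{n(\lambda(A_0)-\lambda(\hat A_n))}{k\lambda(A_0)}.$$

Theorem 1 of [11] asserts that $D_n\to\mathcal T$ in distribution, and adds an almost sure statement about $nF_{\hat A_n}$. Its formulation needs two corrections.

First, $\mathcal F_\infty$ is defined through subsequences. However, the proof of Lemma 5 in [11], when choosing $f_{n,\eta}$, approximates a member of $\mathcal F_\infty$ from $\mathcal F_n$ for *all* large $n$. It thus takes for granted the property

**(D)** $\operatorname{dist}(f,\mathcal F_n)\to0$ for every $f\in\mathcal F_\infty$.

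This is the analogue of Chernoff regularity in constrained estimation (see Geyer [2]). It does not follow from the four hypotheses, and under those hypotheses alone the theorem is false (Example 1). We use only the following consequence of (D), in which $f^+=\max(f,0)$:

**(T)** for every $f\in\mathcal F_\infty$ and every infinite $N\subset\mathbb N$, some $g\in\mathcal F_\infty(N)$ satisfies $g\le f^+$ and $I(g)\ge I(f)$.

Under (D) one simply takes $g=f$.

Second, the almost sure statement must refer to a version of $(Z_1,\dots,Z_n)$ for each $n$. This is what the Skorohod construction in [11] provides. For a single infinite i.i.d. sequence the statement fails (Example 2).

**Theorem 1** *Assume (R0)–(R2) and (REG). Then $\mathcal T$ is an almost surely finite random variable. If (T) holds, in particular if (D) holds, then*
$$n(\lambda(A_0)-\lambda(\hat A_n))\longrightarrow k\lambda(A_0)\mathcal T\quad\text{in distribution}.$$
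*In that case $\Pi$ and versions of the samples $(Z_1,\dots,Z_n)$, $n\ge1$, can be defined on one probability space so that the following holds almost surely. For any choice of the minimizers, every subsequence of $(nF_{\hat A_n})$ has a further subsequence converging to some $\psi\in\mathcal F_\infty\cap\mathcal K$ with $I(\psi)=\mathcal T$.*

Condition (T) costs no generality, since the conclusion fails without it.

**Theorem 2** *Assume (R0)–(R2) and (REG). If $D_n\to\mathcal T$ in distribution, then (T) holds.*

The proof rests on the classical representation of uniform order statistics by Poisson arrival times. LePage, Woodroofe and Zinn [8] used it in a similar way for stable limits. From [11] we take the use of (REG) and the Arzelà–Ascoli theorem for compactness, and the idea of dilating a set slightly to make it cover the sample. No result of [11] is assumed. The simplification comes from measuring depth below the boundary by volume instead of radius. After the coupling, a set covers the sample *exactly* when an associated function lies in $\mathcal K$.

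Section 2 contains the whole proof of Theorem 1. Sections 3 and 4 serve only to justify the two corrections.

## 2 Proof of Theorem 1

Let $\mathcal L$ be the set of all functions satisfying the inequality in (REG). It is closed and invariant under scalar multiplication, so it contains every $\mathcal F_n$ and $\mathcal F_\infty$. Its bounded subsets are relatively compact by the Arzelà–Ascoli theorem.

**Lemma 1** *Let $f_m\in\mathcal L$ satisfy $I(f_m)\ge0$, and let $\sup_m f_m(x)<\infty$ for each $x$ in a dense subset of $\mathcal S$. Then $(f_m)$ is bounded, hence relatively compact.*

**Proof** Otherwise, along a subsequence, $\|f_m\|\to\infty$ and $f_m/\|f_m\|\to g$, where $\|g\|=1$ and $I(g)\ge0$. We have $g\le0$ on the dense set, hence everywhere. Since $\tau$ has full support, this forces $g=0$, a contradiction. $\square$

We now construct the probability space. Let $X_1,X_2,\dots$ be i.i.d. with law $\tau$, and let $\Gamma_1<\Gamma_2<\dots$ be the arrival times of an independent Poisson process of rate one. Discarding a null set, we may assume that $\{X_i\}$ is dense in $\mathcal S$ and that $\Gamma_n/n\to1$. By the marking theorem [6, Section 5.2], the points $(X_i,\Gamma_i/k)$ form a Poisson process with intensity $k\,\tau(dx)\,dy$. We take it as $\Pi$, so that
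$$\mathcal K=\{f\in C(\mathcal S): f(X_i)\le\Gamma_i/k\ \text{ for all } i\ge1\}.$$
This set is closed. If it contains $f$, it contains every continuous $g\le f^+$.

Put $X=Z_1/|Z_1|$. Scaling gives $P(X\in B,\ |Z_1|\le rR_{A_0}(X))=r^k\tau(B)$ for Borel $B\subset\mathcal S$ and $0\le r\le1$. Thus $1-(|Z_1|/R_{A_0}(X))^k$ is uniform on $[0,1]$ and independent of $X$. Moreover, $(\Gamma_i/\Gamma_{n+1})_{i\le n}$ has the law of the order statistics of $n$ independent uniform variables [1, Section III.3]. Therefore the points
$$W_{n,i}=(1-\Gamma_i/\Gamma_{n+1})^{1/k}R_{A_0}(X_i)\,X_i,\qquad 1\le i\le n,$$
listed in an independent uniformly random order, are a version of $(Z_1,\dots,Z_n)$. We use these samples and fix an outcome. For $A\in\mathcal A$ define
$$H_n(A)=\frac{\Gamma_{n+1}}{k}\bigl(1-(1-F_A)^k\bigr)\in C(\mathcal S).$$

**Lemma 2** *A set $A\in\mathcal A$ covers the $n$-th sample if and only if $H_n(A)\in\mathcal K$. Moreover,*
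$$\Gamma_{n+1}\,(\lambda(A_0)-\lambda(A))=k\lambda(A_0)\,I(H_n(A)).$$

**Proof** For $i\le n$, the relation $W_{n,i}\in A$ means $1-\Gamma_i/\Gamma_{n+1}\le(1-F_A(X_i))^k$, that is, $H_n(A)(X_i)\le\Gamma_i/k$. For $i>n$ the last inequality is automatic, because $H_n(A)\le\Gamma_{n+1}/k$.

With $s$ the surface measure, polar coordinates give $\lambda(A)=k^{-1}\int R_A^k\,ds$ and $d\tau=R_{A_0}^k\,ds/(k\lambda(A_0))$. Hence $\lambda(A)=\lambda(A_0)I((1-F_A)^k)$, which is the stated identity. $\square$

So $\hat A_n$ maximizes $I(H_n(A))$ subject to $H_n(A)\in\mathcal K$. The binomial formula and $\Gamma_{n+1}/n\to1$ show that, for sets $B_n\in\mathcal A$ and along any subsequence,
$$nF_{B_n}\to g\quad\Longrightarrow\quad H_n(B_n)\to g. \tag{1}$$
Write $\psi_n=nF_{\hat A_n}$ and $h_n=H_n(\hat A_n)$.

*Compactness.* We have $h_n\in\mathcal K$ and $I(h_n)\ge I(H_n(A_0))=0$. Bernoulli's inequality $1-(1-t)^k\le kt$, valid for $t\le1$, gives $I(\psi_n)\ge0$. The inequality $t\le1-(1-t)^k$, valid for $0\le t\le1$, gives $\psi_n(X_i)\le n\Gamma_i/\Gamma_{n+1}$, which is bounded in $n$ for each $i$. By Lemma 1, $(\psi_n)$ is relatively compact.

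Since $0\in\mathcal F_\infty\cap\mathcal K$, Lemma 1 also applies to a maximizing sequence for $\mathcal T$ with nonnegative integrals. Thus $0\le\mathcal T<\infty$.

*The limit points.* Suppose that $\psi_n\to\psi$ along an infinite set $N$. By (1), $h_n\to\psi$ along $N$, so
$$\psi\in\mathcal F_\infty(N)\cap\mathcal K,\qquad D_n=\frac{n}{\Gamma_{n+1}}I(h_n)\to I(\psi)\le\mathcal T\quad\text{along }N. \tag{2}$$

Take any $g\in\mathcal F_\infty(N)\cap\mathcal K$, with $nF_{B_n}\to g$ along an infinite subset of $N$. For $\epsilon>0$ the sets $B_n'=(1+\epsilon/n)B_n$ belong to $\mathcal A$ by (R2), and
$$nF_{B_n'}=(1+\epsilon/n)\,nF_{B_n}-\epsilon\to g-\epsilon. \tag{3}$$
By (1), eventually $H_n(B_n')\le g$. Then $H_n(B_n')\in\mathcal K$, and so $I(h_n)\ge I(H_n(B_n'))$. Letting $n\to\infty$ and then $\epsilon\to0$ gives $I(\psi)\ge I(g)$.

By (T), for each $f\in\mathcal F_\infty\cap\mathcal K$ there is such a $g$ with $I(g)\ge I(f)$. Hence $I(\psi)=\mathcal T$, which proves the assertion about subsequences. Compactness and (2) now give $D_n\to\mathcal T$ almost surely, and therefore in distribution.

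*Measurability and existence.* These routine points do not depend on (T). The computation (3) shows that $\mathcal F_\infty$ is stable under subtracting positive constants. So if $Q$ is a countable dense subset of $\mathcal F_\infty$, each member of $\mathcal F_\infty$ is a limit of members of $Q$ lying below it. Consequently $\mathcal T=\sup\{I(q):q\in Q\cap\mathcal K\}$ is a measurable function of $\Pi$. Likewise $F_{\alpha A}<F_A$ for $\alpha>1$, and $F_{\alpha A}\to F_A$ as $\alpha\downarrow1$. The least covering volume is therefore an infimum over a fixed countable subclass of $\mathcal A$, and is a Borel function of the sample.

To see that it is attained, take a minimizing sequence of covering sets $B_j$ with $\lambda(B_j)\le\lambda(A_0)$. Then $F_{B_j}\le1$, and $I(F_{B_j})\ge0$ by Bernoulli's inequality. By Lemma 1, a subsequence of $(R_{B_j})$ converges uniformly. The limit is upper semicontinuous, so it is the radius-vector function of a compact set, the Hausdorff limit of these $B_j$. This set lies in $\mathcal A$ by (R1), covers the sample and has the least volume. Theorem 1 is proved. $\square$

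## 3 Proof of Theorem 2

We stay on the space of Section 2. Neither the compactness of $(\psi_n)$ nor (2) used (T), so $\limsup D_n\le\mathcal T$ almost surely. If $D_n\to\mathcal T$ in distribution, then, as all these variables are nonnegative, bounded convergence gives
$$E|e^{-D_n}-e^{-\mathcal T}|=Ee^{-D_n}-Ee^{-\mathcal T}+2E(e^{-\mathcal T}-e^{-D_n})^+\to0.$$
Fix an infinite set $N$. Along some infinite subset of $N$ we have $D_n\to\mathcal T$ almost surely. By compactness and (2), almost surely
$$I(g)=\mathcal T\quad\text{for some }g\in\mathcal F_\infty(N)\cap\mathcal K. \tag{4}$$

Now fix $f\in\mathcal F_\infty$ and $m\ge1$. Cover $\mathcal S$ by finitely many nonempty open sets $U$ of diameter at most $1/m$. The sets
$$\{(x,y):x\in U,\ f^+(x)<y<f^+(x)+1/m\}$$
have positive intensity and are disjoint from $\operatorname{hypo}(f)$, which has finite intensity. With positive probability, $\Pi$ has a point in each of them and none in $\operatorname{hypo}(f)$.

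Choose such an outcome at which (4) holds. It yields a function $g_m\in\mathcal F_\infty(N)$ with $I(g_m)\ge\max(I(f),0)$. Comparing with the Poisson point over each $U$ and using $f,g_m\in\mathcal L$, we get
$$g_m\le f^++\frac{1+L_0\|f\|+L_0\|g_m\|}{m}. \tag{5}$$

The functions $g_m/(1+\|g_m\|/m)$ are thus bounded above by a constant. By Lemma 1 their norms are at most some $M$, whence $\|g_m\|\le2M$ for $m\ge2M$. So $(g_m)$ has a limit point $g\in\mathcal F_\infty(N)$. It satisfies $I(g)\ge I(f)$, and $g\le f^+$ by (5). This is (T). $\square$

## 4 Two examples

In both examples $A_0$ is the unit ball centred at $0$.

**Example 1** *The hypotheses (R0)–(R2) and (REG) do not suffice.* Let $u(x)=1+x_1$, and let $\mathcal A$ consist of the sets with
$$R_A=\alpha(1-au),\qquad \alpha\ge1,\quad a\in\{0\}\cup\{4^{-j^2}:j\ge1\}.$$
Since $R_A\ge\alpha/2$, (R0) holds, and (R2) is clear. A Hausdorff convergent sequence in $\mathcal A$ has bounded parameters $(\alpha,a)$, and the parameter set is closed, so (R1) holds. The function
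$$F_A=\alpha a\,u-(\alpha-1)$$
has the form $bx_1+c$, with norm $|b|+|c|$. Hence (REG) holds with $L_0=1$.

Taking $\alpha=1$ and $n=1/a=4^{j^2}$ shows that $u\in\mathcal F_\infty$. As $u\le2$ and $I(u)=1$,
$$P(\mathcal T\ge1)\ge P(\Gamma_1\ge2k)>0.$$

Now let $N=\{4^{j^2+j}:j\ge1\}$. For $n=4^{j^2+j}$, each admissible $a$ satisfies $na\ge4^j$ or $na\le4^{-j-1}$. If functions $n\alpha a\,u-n(\alpha-1)$ converge along an infinite subset of $N$, then both coefficients converge. This forces $\alpha\to1$ and $na\to0$. Thus $\mathcal F_\infty(N)$ contains only nonpositive constants, and (T) fails. By compactness, (2) and $D_n\ge0$, we have $D_n\to0$ almost surely along $N$. So $D_n$ does not converge in distribution to $\mathcal T$.

**Example 2** *The samples cannot be initial segments of one i.i.d. sequence.* Let $\mathcal A$ consist of the closed balls centred at $0$ with radius at least $1/2$. Then $\mathcal F_n$ consists of the constants not exceeding $n/2$. All the hypotheses hold, including (D), and $\mathcal T=\Gamma_1/k$ is exponentially distributed.

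For a single i.i.d. sequence, $nF_{\hat A_n}$ is eventually the constant function $n(1-\max_{i\le n}|Z_i|)$. An almost sure limit of these variables would be invariant under finite permutations of the $Z_i$. By the Hewitt–Savage zero-one law it would be nonrandom, so it could not have the law of $\mathcal T$.

## 5 Concluding remarks

The argument in [11] passes through weak convergence of point processes, Skorohod's theorem on a space of counting measures, quantitative estimates on nets, and a continuity theorem for extremal values under vague convergence. Here the constraint set $\mathcal K$ is the same for all $n$, and these steps are replaced by Lemmas 1 and 2 and one dilation.

Under the hypotheses of Theorem 1, including (T), suppose that $I$ has almost surely a unique maximizer $\Psi$ on $\mathcal F_\infty\cap\mathcal K$. Then $nF_{\hat A_n}\to\Psi$ almost surely on our space. Polar integration and (1) also give
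$$n\lambda(A_0\triangle\hat A_n)=\frac{n}{\Gamma_{n+1}}\,k\lambda(A_0)I(|h_n|)\to k\lambda(A_0)I(|\Psi|).$$
For an estimator chosen as a measurable function of the sample, this yields the conclusions of Corollaries 1 and 2 of [11].

## References

[1] W. FELLER, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, New York, 1971.

[2] C. J. GEYER, On the asymptotics of constrained M-estimation. *Ann. Statist.*, **22** (1994), pp. 1993–2010.

[3] N. HENZE, Joint extreme-value asymptotics for the radius and centre of smallest enclosing balls. arXiv:2611.23402 (2026).

[4] N. HENZE AND M. KLATT, Extreme-value asymptotics for smallest enclosing balls of spherically symmetric samples. arXiv:2611.09726 (2026).

[5] Z. KABLUCHKO, A. MARYNYCH AND I. MOLCHANOV, Generalised convexity with respect to families of affine maps. arXiv:2202.07887 (2022).

[6] J. F. C. KINGMAN, *Poisson Processes*. Oxford University Press, 1993.

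[7] K. KNIGHT, Limiting distributions of linear programming estimators. *Extremes*, **4** (2001), pp. 87–103.

[8] R. LEPAGE, M. WOODROOFE AND J. ZINN, Convergence to a stable distribution via order statistics. *Ann. Probab.*, **9** (1981), pp. 624–632.

[9] E. MAMMEN AND A. B. TSYBAKOV, Asymptotical minimax recovery of sets with smooth boundaries. *Ann. Statist.*, **23** (1995), pp. 502–524.

[10] A. RÉNYI AND R. SULANKE, Über die konvexe Hülle von n zufällig gewählten Punkten. *Z. Wahrscheinlichkeitstheorie verw. Geb.*, **2** (1963), pp. 75–84.

[11] T. SCHREIBER, The maximum likelihood estimation of uniform distribution support. Manuscript, Toruń, September 8, 2000.
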